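# ε-Hadamard matrices of arbitrarily large order with a quadratic surplus of rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sets of vectors in $\{-1,1\}^m$ with pairwise inner products at most $k$ in absolute value are studied for $k$ small compared with $m$. For fixed $k$ and large $m$, such a set has at most $m+k^2$ elements, while deleting columns from a Hadamard matrix gives at most $m+k$. It is shown that, for every $k$, the size $m+k^2-O(k^{7/4})$ is reached for infinitely many $m$. Every interval $[M,4M]$ with $M\ge14k^{9/4}$ contains such an $m$.

## 1 Introduction

At most $m$ vectors in $\{-1,1\}^m$ can be pairwise orthogonal. Kainen and Kůrková [11] studied the maximal number $R(\varepsilon,m)$ of such vectors when inner products up to $\varepsilon m$ in absolute value are tolerated. They showed that it grows exponentially with $m$ for fixed $\varepsilon>0$. Kůrková and Sanguineti [14] used the numbers $R(\frac km,m)$ to estimate covering numbers of balls in variation, and through them rates of neural-network approximation. Their application takes $k$ proportional to $m$. The other end of the scale raises a natural question: when $k$ is fixed and $m$ is arbitrarily large, how many vectors beyond $m$ does the tolerance $k$ allow?

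The Grey–Rankin bound [10], which is the binary case of Welch's bound [18], allows at most $k^2$ additional vectors once $m>k^4$. Sets attaining that bound exactly are connected with quasi-symmetric designs and equiangular tight frames (see McGuire [15] and Fickus et al. [8]). For fixed $k\ge2$, they exist only for finitely many $m$. Deleting $k$ columns of a Hadamard matrix gives $k$ additional vectors for infinitely many $m$. We know of no earlier construction for fixed $k$ and unbounded $m$ with a gain more than linear in $k$. Work on approximate Hadamard matrices, such as [1], concerns square matrices and their condition numbers.

The closest earlier result is due to Bukh and Cox [4], who treated arbitrary unit vectors. They showed that, for fixed $t$ and large $m$, the least possible coherence of $m+t$ unit vectors in $\mathbb R^m$ is of order $\sqrt t/m$. Their construction blows up a small matrix into a large Gram matrix. On the sphere, any positive semidefinite matrix with suitable diagonal and rank can be realized. On the cube, realization is the main difficulty, and random rounding does not help because its errors grow with $m$.

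In this paper, we show that the quadratic gain is also available on the cube, with the optimal leading constant. For every $k$ and infinitely many $m$,
$$R\left(\tfrac km,m\right)=m+k^2+O(k^{7/4}),$$
with an absolute implied constant. For an infinite sequence of values of $k$, we reduce the error term to $O(k)$ and show that this order cannot be improved for those values. We do not obtain these estimates for all large $m$.

Section 2 gives upper bounds and shows that matrices with orthogonal columns gain at most $k$ rows. Section 3 constructs square matrices whose rows have small positive inner products within prescribed groups. Section 4 uses them to cancel the negative inner products caused by deleting columns. Section 5 contains the main theorem.

## 2 The surplus of an ε-Hadamard matrix

A *sign matrix* is a matrix with entries $\pm1$. Recall that an *$\varepsilon$-Hadamard matrix of order $m$* is a sign matrix with $m$ columns in which $|u\cdot v|\le\varepsilon m$ for any two different rows $u,v$. The largest possible number of its rows is $R(\varepsilon,m)$. A *Hadamard matrix* is a square sign matrix with orthogonal rows, and its order is called a *Hadamard order*. Hadamard orders include 1 and 2 and are closed under multiplication. By $I$ and $J$ we denote the identity and the all-ones matrix, and by $\otimes$ the Kronecker product.

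If a matrix has $N$ rows and $m$ columns, we call $N-m$ its *surplus*. For a positive integer $k$, define
$$\operatorname{sur}(k)=\limsup_{m\to\infty}\left(R\left(\tfrac km,m\right)-m\right).$$
This is the largest surplus that occurs in infinitely many orders. It is nondecreasing in $k$.

Part (i) of the next lemma is the Grey–Rankin bound. Part (ii) combines its proof with a parity argument.

**Lemma 2.1** *Let $k$ be a positive integer.*

*(i) If $m>k^2$, then $R(\frac km,m)\le m+k^2+\frac{k^4-k^2}{m-k^2}$. In particular, $R(\frac km,m)\le m+k^2$ for $m>k^4$.*

*(ii) If $k$ is odd, then $\operatorname{sur}(k)\le(k-1)^2+1$.*

**Proof.** Let $G$ be a symmetric $N\times N$ matrix of rank at most $r$, with diagonal entries $d>0$ and other entries at most $\kappa$ in absolute value. The Cauchy–Schwarz inequality for its eigenvalues gives $(\operatorname{tr}G)^2\le r\operatorname{tr}G^2$. Hence
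$$N-r\le \frac{r(N-1)\kappa^2}{d^2}.\tag{1}$$

(i) Apply (1) to the Gram matrix of the rows, with $r=d=m$ and $\kappa=k$. This gives $N\le(m^2-k^2)/(m-k^2)$, which is the stated bound.

(ii) If $m$ is even, then all inner products are even, and (1) with $\kappa=k-1$ gives $N\le m+(k-1)^2$ for large $m$.

If $m$ is odd, negate rows so that each has an even number of entries $-1$. All inner products are then congruent to $m$ modulo 4. Only one of $k,-k$ belongs to this residue class. So, for some $\tau=\pm1$, all inner products of different rows lie within $k-1$ of $\tau$. Apply (1) to the Gram matrix minus $\tau J$, with $r=m+1$, $d=m-\tau$ and $\kappa=k-1$. As $N\le m+k^2$ for large $m$, the right-hand side of (1) is at most $(k-1)^2+o(1)$. The left-hand side is an integer, and the claim follows. □

A matrix obtained by deleting columns from a Hadamard matrix has orthogonal columns. This property alone limits the surplus.

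**Lemma 2.2** *For every $k$ and all $m$ sufficiently large in terms of $k$, a $\frac km$-Hadamard matrix of order $m$ with pairwise orthogonal columns has at most $m+k$ rows.*

**Proof.** Let $A$ be such a matrix with $N=m+t$ rows, where $t>k$ and $m>k^4$. By Lemma 2.1, $t\le k^2$. Since $A^TA=NI$, the matrix $NI-AA^T$ is positive semidefinite of rank $t$. Thus it is the Gram matrix of $N$ vectors in $\mathbb R^t$. They have norm $\sqrt t$, and their squared distances are at least $2(t-k)\ge2$. By comparison of volumes, $N$ is bounded in terms of $k$. □

The following simple construction already passes this limit. It starts from a square matrix with positive inner products, as our main construction will.

**Proposition 2.3** *Let $k\ge2$ be a power of two, $s$ an odd prime power, and $m=k^2s(s+1)/2$. Then $R(\frac km,m)\ge m+k^2/4$.*

**Proof.** Brouwer's symmetric designs [3] give a square sign matrix $B$ of order $v=2s^2+2s+1$ with $BB^T=(v-1)I+J$ (see also [1, Section 4]). Delete one column and divide the rows into two classes according to the deleted entry. Different rows now have inner product 0 within a class and 2 between the classes.

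Put $h=k^2/4=4^j$. Let $H_1$ and $H_2$ be the $j$-th Kronecker powers of the Sylvester matrix of order 4 and of the $4\times4$ matrix $J-2I$, respectively. Both are Hadamard matrices, and all entries of $H_1H_2^T$ are $\pm2^j$. Replace each row $u$ of class $i$ by the $h$ rows of $u\otimes H_i$. We obtain $hv=m+h$ rows of length $h(v-1)=m$, with inner products $0$ and $\pm k$. □

## 3 Square matrices with small positive inner products

To replace the factor $\frac14$ by $1-o(1)$, we need square sign matrices in which positive inner products occur only within groups, each containing a small fraction of the rows. We assemble them from matrices with disjoint supports.

Let $\mathcal A$ be a commutative algebra of real $v\times v$ matrices that contains $I$ and is closed under transposition. Let $\Omega$ be a symmetric set of positions in a $v\times v$ matrix. We say that a matrix *fills* $\Omega$ if its entries are $\pm1$ on $\Omega$ and 0 elsewhere. A *$q$-array on $\Omega$ of weight $\Gamma\in\mathcal A$* is a $q\times q$ block matrix $U$ whose blocks belong to $\mathcal A$ and fill $\Omega$, and which satisfies
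$$UU^T=U^TU=q\,I_q\otimes\Gamma .$$
If $f,g\in\mathcal A$ fill $\Omega$, then commutativity shows that
$$\begin{pmatrix}f&g\\ g^T&-f^T\end{pmatrix}\tag{2}$$
is a 2-array on $\Omega$ of weight $\frac12(ff^T+gg^T)$. We also call this the weight of the pair $(f,g)$.

The next lemma is in the spirit of Craigen's composition of matrices with disjoint supports [5]. Its last step uses Kharaghani's rank-one matrices [12].

**Lemma 3.1** *Let $q$ be a power of two, and let $U_1,U_2$ be $q$-arrays of weights $\Gamma_1,\Gamma_2$ on disjoint symmetric sets $\Omega_1,\Omega_2$. Then there is a $2q^3$-array on $\Omega_1\cup\Omega_2$ of weight $\Gamma_1+\Gamma_2$.*

**Proof.** Define block matrices $X,Y$, with blocks indexed by pairs of elements of $\mathbb Z_q^2$, by
$$X_{(i,j),(i',j')}=\delta_{jj'}(U_1)_{ii'},\qquad Y_{(i,j),(i',j')}=\delta_{ii'}(U_2)_{jj'}.$$
The matrices $X,X^T,Y,Y^T$ commute pairwise. Therefore
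$$L=\begin{pmatrix}X+Y&X-Y\\ (X-Y)^T&-(X+Y)^T\end{pmatrix}$$
satisfies $LL^T=L^TL=2q\,I\otimes(\Gamma_1+\Gamma_2)$.

Index the block rows and columns of $L$ by $(e,i,j)\in\{0,1\}\times\mathbb Z_q^2$, and consider the block in row $(e,i,j)$ and column $(e',i',j')$. On $\Omega_1$, its entries are $\pm1$ if $j=j'$ and 0 otherwise. On $\Omega_2$, they are $\pm1$ if $i=i'$ and 0 otherwise. All its other entries are 0.

For $r\in\mathbb Z_q$, let $L_r$ be the matrix whose block row $(e,i,j)$ is the block row $(e,i+r,j+r)$ of $L$. Each position of $\Omega_1\cup\Omega_2$, in each block, is nonzero in exactly one $L_r$. Let $u_r$, $r\in\mathbb Z_q$, be the columns of a Hadamard matrix of order $q$, and set
$$Z=\sum_r u_ru_r^T\otimes L_r .$$
Then $Z$ has $2q^3$ block rows, and all its blocks fill $\Omega_1\cup\Omega_2$. Since $u_r^Tu_{r'}=q\delta_{rr'}$ and $\sum_ru_ru_r^T=qI$, we get $ZZ^T=Z^TZ=2q^3I\otimes(\Gamma_1+\Gamma_2)$. □

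From now on, let
$$c=2^{13},\qquad s=2^l,\qquad p=s^2+s+1,$$
where $l$ is an arbitrary positive integer. Applying Lemma 3.1 twice with $q=2$ and then once with $q=16$, we can combine four 2-arrays on disjoint symmetric sets into one $c$-array. Its weight is the sum of the four weights.

The number $p$ is both a sum of three powers of two and the number of points of a projective plane. The next lemma uses one of these properties in each part. Part (i) rests on Golay's sequences [9]. Part (ii) rests on the weighing matrices of Seberry Wallis and Whiteman [16]; pairs of this weight also appear in [13].

**Lemma 3.2** *In the algebra of circulant matrices of order $p$, there exist*

*(i) three pairs of weights $I$, $sI$ and $s^2I$, filling three symmetric sets that partition the set of all positions;*

*(ii) a pair of sign matrices of weight $(p-1)I+J$.*

**Proof.** Let $z$ be the cyclic shift matrix of order $p$.

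(i) Start from $g_1=g_2=I$ with $n=1$. Repeatedly replace $(g_1,g_2)$ by $(g_1+z^ng_2,\ g_1-z^ng_2)$ and $n$ by $2n$. For every power of two $n<p$, this gives polynomials in $z$ with coefficients $\pm1$ in degrees $0,\dots,n-1$ and with $g_1g_1^T+g_2g_2^T=2nI$.

If $a\ge0$ and $a+n\le(p-1)/2$, then the pair $z^{a+1}g_1\pm z^{-a-n}g_2$ fills the cyclic diagonals numbered $\pm(a+1),\dots,\pm(a+n)$. Its weight is $2nI$. Take $(a,n)=(0,s/2)$ and $(a,n)=(s/2,s^2/2)$, and use the pair $(I,I)$ on the main diagonal.

(ii) By Singer's theorem [17], there is a set $\Delta\subset\mathbb Z_p$ of $s+1$ elements such that each nonzero residue is a difference of two of them in exactly one way. As $p$ is odd, $2\Delta$ has the same property. Put $D=\sum_{x\in\Delta}z^x$ and $E=\sum_{x\in\Delta}z^{2x}$. Then $DD^T=EE^T=sI+J$.

A sum of two elements of $\Delta$ determines them up to order. Thus $D^2$ has entry 1 where $E$ does, and entries 0 or 2 elsewhere. For $W=D^2-J$, it follows that $W+E$ and $W-E$ are sign matrices. Moreover,
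$$WW^T=(sI+J)^2-2(s+1)^2J+pJ=s^2I.$$
So the pair $(W+E,W-E)$ has weight $WW^T+EE^T=(p-1)I+J$. □

**Lemma 3.3** *(i) The number $cp$ is a Hadamard order.*

*(ii) Let $n\ge2$ be a power of two and $w$ a Hadamard order. Then there is a square sign matrix of order $cnwp$ whose rows form $cnw$ groups of $p$ rows, such that two different rows have inner product $cw$ if they belong to the same group, and 0 otherwise.*

**Proof.** (i) Combine the arrays (2) of the three pairs from Lemma 3.2(i) with the zero array on the empty set. The result is a sign matrix of order $cp$ with Gram matrix $cpI$.

(ii) The recursion
$$K_1=(0),\qquad K_{2n}=\begin{pmatrix}K_n&K_n+I\\ K_n-I&-K_n\end{pmatrix}$$
gives a skew-symmetric matrix $K=K_n$ with entries $\pm1$ off the diagonal and $K^2=-(n-1)I$. Let $\mathcal A$ consist of all matrices $I_n\otimes f+K\otimes g$ with $f,g$ circulant of order $p$. This algebra is commutative and closed under transposition.

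Take the pairs $(K\otimes f,K\otimes g)$ for the three pairs $(f,g)$ of Lemma 3.2(i), and the pair $(I_n\otimes f,I_n\otimes g)$ for the pair of Lemma 3.2(ii). These four pairs fill symmetric sets that partition all positions. The sum of their weights is
$$(n-1)pI+I_n\otimes\big((p-1)I+J\big)=(np-1)I+I_n\otimes J.$$
Hence they combine into a square sign matrix of order $cnp$ with Gram matrix $c(np-1)I+c\,I_{cn}\otimes J$. Its Kronecker product with a Hadamard matrix of order $w$ has the required property. □

The inner products in Lemma 3.3(ii) do not depend on $p$. This will let the order grow while the tolerance stays fixed.

## 4 Cancellation and spreading of inner products

Throughout this section, $\mu\ge2c$ is a power of two, and $h$ is a multiple of $\mu$ such that $h/\mu$ is a Hadamard order. Then $h$ is also a Hadamard order. Put
$$\kappa=h+\frac{2ch}{\mu}.$$

We first construct a matrix with surplus $h$ and inner products at most $\kappa$ in absolute value. This surplus is only linear, but most pairs of rows are orthogonal, and we know which ones.

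**Lemma 4.1** *There is a sign matrix with $h(\mu p-1)$ columns and with $\mu hp$ rows $S(j,y,a)$, where $1\le j\le\mu$, $1\le y\le h$, $1\le a\le p$, having the following property. Two different rows $S(j,y,a)$ and $S(j',y',a')$ are orthogonal unless $y=y'$ and $j\ne j'$. In that case, their inner product is $-h$ or $-\kappa$.*

**Proof.** Let $d=\mu/c$. We define sign matrices $A_0,\dots,A_{d-1}$, each with rows indexed by $(i,y,a)$, where $1\le i\le c$.

By Lemma 3.3(i), there is a Hadamard matrix of order $cp$. Negate rows so that its first column consists of ones, and delete this column. Let $A_0$ be the Kronecker product of the result with a Hadamard matrix of order $h$. It has $chp-h$ columns, and
$$A_0(i,y,a)\cdot A_0(i',y',a')=\delta_{yy'}\big(chp\,\delta_{ii'}\delta_{aa'}-h\big).\tag{3}$$

Let $A_1$ be given by Lemma 3.3(ii) with $n=\mu/2$ and $w=2h/\mu$. For $2\le\gamma<d$, let $A_\gamma$ be given by the same lemma with $n=\mu$ and $w=h/\mu$. Each of these matrices is square of order $chp$ and has $ch$ groups, which we label by $(i,y)$. Thus, for $\gamma\ge1$,
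$$A_\gamma(i,y,a)\cdot A_\gamma(i',y',a')=\delta_{yy'}\delta_{ii'}\big(chp\,\delta_{aa'}+\rho_\gamma(1-\delta_{aa'})\big),\tag{4}$$
where $\rho_1=2h/d$ and $\rho_\gamma=h/d$ for $\gamma\ge2$. Note that $\sum_{\gamma\ge1}\rho_\gamma=h$.

Let $H=(H_{\beta\gamma})_{0\le\beta,\gamma<d}$ be a Hadamard matrix with $H_{\beta0}=1$ for all $\beta$. Identify the $\mu=dc$ values of $j$ with the pairs $(\beta,i)$, and define by concatenation
$$S\big((\beta,i),y,a\big)=\big(H_{\beta\gamma}A_\gamma(i,y,a)\big)_{\gamma=0}^{d-1}.$$
These rows have length $dchp-h=h(\mu p-1)$. By (3) and (4), the inner product of two of them is
$$\delta_{yy'}\Big(\mu hp\,\delta_{\beta\beta'}\delta_{ii'}\delta_{aa'}-h+\delta_{ii'}(1-\delta_{aa'})\,\eta_{\beta\beta'}\Big),
\qquad \eta_{\beta\beta'}=\sum_{\gamma\ge1}\rho_\gamma H_{\beta\gamma}H_{\beta'\gamma}.\tag{5}$$

We have $\eta_{\beta\beta}=h$. So (5) vanishes when $j=j'$ and $a\ne a'$. It also vanishes when $y\ne y'$.

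For $\beta\ne\beta'$, orthogonality of the rows of $H$ gives $\sum_{\gamma\ge1}H_{\beta\gamma}H_{\beta'\gamma}=-1$. Therefore
$$\eta_{\beta\beta'}=\frac hd\left(-1+H_{\beta1}H_{\beta'1}\right)\in\left\{0,-\frac{2h}d\right\}.$$
Hence, for $y=y'$ and $j\ne j'$, the value of (5) is $-h$ or $-h-2h/d=-\kappa$. □

Next we multiply the surplus by $h$ without increasing the inner products. The arrangement is the one by which Wocjan and Beth [19] obtain mutually unbiased bases from a net and a Hadamard matrix.

**Lemma 4.2** *Assume in addition that $h$ is a product of prime powers, each at least $\mu$. Then, for $m=h^2(\mu p-1)$,*
$$R\left(\tfrac\kappa m,m\right)\ge m+h^2 .$$

**Proof.** Let $F$ be a ring with $h$ elements that is a product of finite fields, each with at least $\mu$ elements. Choose $\theta_1,\dots,\theta_\mu\in F$ pairwise different in every coordinate. Then $\theta_j-\theta_{j'}$ is invertible for $j\ne j'$.

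Identify the range of $y$ in Lemma 4.1 with $F$, and let $(H_{\alpha x})_{\alpha,x\in F}$ be a Hadamard matrix. For $1\le j\le\mu$, $b,\alpha\in F$ and $1\le a\le p$, define
$$T(j,b,\alpha,a)=\big(H_{\alpha x}\,S(j,b+\theta_jx,a)\big)_{x\in F}.$$
These are $\mu h^2p=m+h^2$ sign vectors of length $m$. The inner product of two of them with different indices is
$$\sum_{x\in F}H_{\alpha x}H_{\alpha'x}\;S(j,b+\theta_jx,a)\cdot S(j',b'+\theta_{j'}x,a').$$

If $j=j'$ and $(b,a)\ne(b',a')$, then every term vanishes by Lemma 4.1. If $(j,b,a)=(j',b',a')$, then $\alpha\ne\alpha'$, and the sum is a multiple of $\sum_xH_{\alpha x}H_{\alpha'x}=0$.

If $j\ne j'$, then exactly one $x$ satisfies $b+\theta_jx=b'+\theta_{j'}x$. By Lemma 4.1, only this term is nonzero, and its absolute value is at most $\kappa$. □

## 5 Tightness of the bound $m+k^2$ for infinitely many orders

It remains to choose $h$ close to a given $k$. We use two known results.

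* For all sufficiently large $x$, the interval $[x-x^{0.525},x]$ contains a prime (Baker, Harman and Pintz [2]).
* For every odd $n$ and every integer $u\ge\frac25\log_2n+10$, the number $2^un$ is a Hadamard order (Craigen, Holzmann and Kharaghani [6]; Du and Jiang [7] prove this with $\frac3{20}$ in place of $\frac25$).

**Theorem 5.1** *There is an absolute constant $C$ with the following property. For every positive integer $k$ and every $M\ge14k^{9/4}$, the interval $[M,4M]$ contains an integer $m$ such that*
$$\left|R\left(\tfrac km,m\right)-m-k^2\right|\le Ck^{7/4}.$$

**Proof.** For every $m\ge14k^{9/4}$, Lemma 2.1(i) gives $R(\frac km,m)\le m+k^2+k^{7/4}$. So only the lower bound is needed. For $k$ below any fixed threshold, take $m$ to be a power of two, use $R(\frac km,m)\ge m$, and enlarge $C$. Thus we may assume that $k$ exceeds a suitable absolute constant.

Choose powers of two $\mu$ and $2^j$ with
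$$k^{1/4}\le\mu<2k^{1/4},\qquad k^{7/15}\le2^j<2k^{7/15}.$$
For large $k$ we have $\mu\ge2c$. Then the number
$$x=\frac{k}{2^j(1+2c/\mu)}$$
satisfies $\frac14k^{8/15}\le x\le k^{8/15}$. Let $P$ be a prime in $[x-x^{0.525},x]$, and put $h=2^jP$.

We check the assumptions of Lemma 4.2. For large $k$, both $2^j$ and $P$ are at least $\mu$. Further, $h/\mu=2^uP$, where
$$2^u>\tfrac12k^{13/60}\ge2^{10}k^{16/75}\ge2^{10}P^{2/5}$$
for large $k$, because $\frac{13}{60}>\frac{16}{75}$. Hence $h/\mu$ is a Hadamard order.

By the choice of $x$, we have $\kappa=h(1+2c/\mu)\le k$. Since $x^{-0.475}=O(k^{-19/75})$ and $\frac{19}{75}>\frac14$, we also have
$$h\ge k\,\frac{1-x^{-0.475}}{1+2c/\mu}=k\left(1-O(k^{-1/4})\right).$$
Lemma 4.2 now gives
$$R\left(\tfrac k{m_l},m_l\right)\ge m_l+h^2\ge m_l+k^2-O(k^{7/4})$$
for each of the orders
$$m_l=h^2\left(\mu(4^l+2^l+1)-1\right),\qquad l=1,2,\dots$$
Finally, $m_1<7\mu h^2<14k^{9/4}\le M$, while $m_l\to\infty$ and $m_{l+1}\le4m_l$. So the first $m_l$ that is at least $M$ lies in $[M,4M]$. □

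For fixed $k$, we obtain the following answer to the question posed in the introduction.

**Corollary 5.2** *(i) For every positive integer $k$,*
$$k^2-Ck^{7/4}\le\operatorname{sur}(k)\le k^2 .$$
*In particular, $\operatorname{sur}(k)/k^2\to1$ as $k\to\infty$.*

*(ii) If $k=2^j+2^{14}+1$ with $j\ge14$, then*
$$2k-2\le k^2-\operatorname{sur}(k)\le2(2^{14}+1)k .$$

**Proof.** Part (i) follows from Theorem 5.1 and Lemma 2.1(i).

In (ii), $k$ is odd, so the first inequality is Lemma 2.1(ii). For the second, apply Lemma 4.2 with $h=\mu=2^j$ and all $l\ge1$. Then $\kappa=2^j+2^{14}<k$, so $\operatorname{sur}(k)\ge4^j$. It remains to note that $k^2-4^j=(k-2^j)(k+2^j)\le2(2^{14}+1)k$. □

## 6 Discussion

We have shown that a tolerance $k$ on inner products allows $(1-o(1))k^2$ additional rows in arbitrarily large orders. By Lemma 2.2, matrices with orthogonal columns allow at most $k$. The proof of Lemma 2.1(i) applies to any vectors of norm $\sqrt m$. So, for the orders in Theorem 5.1, restricting quasiorthogonal vectors in $\mathbb R^m$ to the Hamming cube costs only $O(k^{7/4})$ vectors.

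The rows of a $\frac km$-Hadamard matrix and their negatives form a self-complementary binary code of length $m$ and minimum distance at least $(m-k)/2$. For the same orders, we therefore obtain such codes with $2m+2k^2-O(k^{7/4})$ words. This matches the first two terms of the Grey–Rankin bound.

The constants in Section 5 are large and have not been optimized. For small $k$, Proposition 2.3 is more informative. For example, it gives $\operatorname{sur}(8)\ge16$, twice what deletion of columns can achieve.

For each $k$, our orders form a sparse set, because Lemma 3.2(ii) uses a projective plane. It remains open whether a surplus of order $k^2$ occurs for all sufficiently large $m$. It is also open whether $k^2-\operatorname{sur}(k)=O(k)$ holds for all $k$.
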